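# Limits of Robust Wait Time Estimation in Open Class-Priority Queuing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the robust wait time methodology of Bandi, Trichakis, and Vayanos (2019) extends to class-priority systems in which customers keep arriving. Initial queue populations are known throughout. For hierarchical systems with $K$ classes, under those authors' uncertainty sets, we show that their convex heuristic has additive error at most $2(K-1)\chi$, where $\chi$ is the largest worst-case duration of a first service. The constant is sharp. With rates encoded in binary, no polynomial-time method achieves error $cK\chi$, for some absolute constant $c>0$, unless $\mathrm{P}=\mathrm{NP}$. We then consider general eligibility sets, with one arrival stream in their central limit uncertainty set and all other arrival and service streams periodic and known exactly. In this setting it is undecidable whether the robust wait time is finite, although customers are served only once and each server is eligible for at most two classes. Hence no algorithm can produce an exact mixed-integer linear formulation, of any size. If the central limit term is removed, the wait time becomes computable, but has no primitive recursive bound.

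**Keywords:** queuing theory • robust optimization • class priority • hardness of approximation • undecidability

## 1. Introduction

This paper concerns the worst-case wait of a customer who can be overtaken by later arrivals. The question arises whenever scarce resources are allocated by class. A transplant candidate, for example, may be passed over for patients who register later but belong to a preferred group. Any guarantee quoted to the candidate must account for people who are not yet on the list.

Bandi, Trichakis, and Vayanos (2019), henceforth BTV, developed a robust optimization approach to such guarantees. For hierarchical systems under class priority, they gave an exact mixed-integer program (MIP) and a convex heuristic. They proved an additive error bound of $2\chi$ for the heuristic when there are no arrivals (their Theorem 5). With arrivals, they reported favorable numerical results but no bound. They also suggested that general eligibility structures can be handled along similar lines (their Section 6.1 and Appendix E).

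Our objective is to find the limits of these two extensions. We assume that initial populations are known, which removes the source of hardness in BTV's own NP-hardness proof. We make three contributions.

First, we determine the effect of arrivals in hierarchical systems, under BTV's uncertainty sets. The worst-case error of the heuristic is exactly $2(K-1)\chi$, so the $2\chi$ guarantee fails for every $K\ge3$. For rates encoded in binary, an error of order $K\chi$ is unavoidable in polynomial time unless $\mathrm P=\mathrm{NP}$.

Second, and this is our main result, we show that robust wait times are uncomputable under general eligibility when streams may be known exactly. From any counter machine we construct a system whose robust wait time is, up to a constant factor, the square of the machine's running time. One class has uncertain arrivals, described by BTV's central limit set. Every other stream follows a known periodic schedule. If the wait is capped at a deadline $T$ given in binary, approximating it within a factor $T^{1-\epsilon}$ is PSPACE-hard.

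Third, we show that in these systems the uncomputability is due to the central limit term. It holds for every fixed positive conservatism level in BTV's range, and disappears at level zero.

### 1.1. Literature Review

**1.1.1. Worst-Case Queuing Analysis.** Bertsimas et al. (2011) and Bandi et al. (2015) replaced distributional assumptions with constraints drawn from limit laws. BTV brought this approach to parallel servers with eligibility restrictions, and theirs is the closest work to ours. In network calculus, Bouillard and Stea (2015) express the exact worst-case delay of a feed-forward first-in, first-out network as a MIP of exponential size. For the systems of our Section 4, no size suffices.

**1.1.2. Periodic Scheduling.** Eisenbrand and Rothvoß (2008) proved that response times of periodic tasks under static priorities are NP-hard to compute. Like theirs, our NP-hardness proof exploits the arithmetic of periods. Our customers have no individual job sizes, and our lower bound matches the additive error of an algorithm up to a constant factor. The floor sums we use are of the type studied by Landau (1900).

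**1.1.3. Undecidability in Queuing.** Gamarnik (2002) and Gamarnik and Katz (2009) used counter machines to show that stability of certain queuing systems is undecidable. In their models, jobs are routed through several buffers. The first paper uses policies that can test for empty buffers, and the second uses finite buffers. Both simulate the machine exactly. Our systems have no routing, and no class affects a class of higher priority. Their dynamics are also monotone in the queue lengths, so an exact test for emptiness is unavailable.

**1.1.4. Lossy Counter Machines.** We borrow from Dufourd et al. (1998) and Mayr (2003) the idea of restarting a machine on a conserved budget that shrinks whenever a zero test is violated. Baumann et al. (2023) use truncated decrements as imperfect zero tests, as we do. They also note that termination remains decidable for such systems, by the theory in Finkel and Schnoebelen (2001). Finiteness of a wait time is a termination question. Our new step is to show that an allowance growing like $\sqrt t$ makes it undecidable.

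### 1.2. Notation

We write $\{x\}=x-\lfloor x\rfloor$ for the fractional part and $\mathcal I(\cdot)$ for the indicator function. All input data are rational and encoded in binary.

## 2. Model

We use BTV's class-priority dynamics. There are $K\ge2$ classes and $M$ servers, and server $j$ is eligible for the classes in $\mathbb Q(j)$. At time zero, class $k$ holds a known number $n_k$ of customers.

Server $j$ completes services at times $c_j^1,c_j^2,\dots$. At each completion it removes one customer from the nonempty class of smallest index in $\mathbb Q(j)$. If there is no such class, the completion is lost. Customers of class $k<K$ arrive at times $a_k^1,a_k^2,\dots$.

We call these sequences *streams*. They are nonnegative, nondecreasing, and unbounded. At equal times, arrivals precede completions, and servers act in index order.

Class $K$ has $n_K\ge1$ customers and no arrivals. The *robust wait time* $W\in[0,\infty]$ is the supremum of the time at which class $K$ empties, over all streams in their uncertainty sets. Considering the last class loses no generality, because lower-priority classes can be deleted.

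### 2.1. Uncertainty Sets

BTV's sets are defined by

$$
c_j^\ell\le \frac{\ell}{\mu_j}+\Gamma_j^{\mathbb X}\ell^{1/\alpha_j},
\qquad
a_k^r\ge \frac r{\lambda_k}-\Gamma_k^{\mathbb A}r^{1/\beta_k},
\qquad \ell,r\ge1. \tag{1}
$$

Here $\mu_j,\lambda_k>0$ are rates, $\Gamma_j^{\mathbb X},\Gamma_k^{\mathbb A}\ge0$ are conservatism parameters, and $\alpha_j,\beta_k\in(1,2]$. The exponent $2$ corresponds to the central limit theorem. Following BTV, we let $\chi:=\max_j(1/\mu_j+\Gamma_j^{\mathbb X})$.

We call a stream *known* if its uncertainty set consists of a single arithmetic progression. Section 3 uses (1) for all streams. Section 4 uses (1) for one stream and takes the others to be known.

## 3. Hierarchical Systems with Arrivals

A system is *hierarchical* if $M=K$ and $\mathbb Q(j)=\{j,\dots,K\}$. For $t\ge0$, define

$$
\begin{aligned}
m_k(t)&:=\max\{m\ge0: m/\mu_k+\Gamma_k^{\mathbb X}m^{1/\alpha_k}\le t\},\\
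q_k(t)&:=\max\{q\ge0: q/\lambda_k-\Gamma_k^{\mathbb A}q^{1/\beta_k}\le t\},\\
F_j(t)&:=\sum_{k=j}^{K-1}\big(m_k(t)-q_k(t)-n_k\big).
\end{aligned}
$$

The heuristic of BTV is their convex program (8). For a given objective value $w$, that program is feasible exactly when it is feasible with service counts $m_k(w)$ and arrival counts $q_k(w)$. Its optimal value is therefore

$$
\hat W=\max\{w\ge0:\ m_K(w)+F_j(w)\le n_K+K-j,\quad j=1,\dots,K\}. \tag{2}
$$

### 3.1. Error of the Heuristic

**Theorem 1.** *For a hierarchical class-priority system with known populations and uncertainty sets (1),*

$$W\le\hat W\le W+2(K-1)\chi .$$

*For every $K\ge2$, the coefficient $2(K-1)$ is best possible.*

Proofs are collected in the Appendix. The following example gives the second assertion.

**Example 1.** Set all conservatism parameters to zero and fix an integer $b\ge2$. For $k<K$, let $\mu_k=1$, $\lambda_k=1-1/b^2$, and $n_k=0$. Let $\mu_K=1/b$ and $n_K=b+2(K-1)$. Then

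$$\chi=b,\qquad W=b^2+1,\qquad \hat W=b^2+\frac{2(K-1)b^2}{b+K-1}.$$

Hence $(\hat W-W)/\chi\to2(K-1)$ as $b\to\infty$.

In the example, each higher class contributes two units of error. One comes from the correction $K-j$ in (2). The other comes from treating a fraction of an arrival as able to occupy a server.

### 3.2. A Lower Bound for All Efficient Methods

More careful rounding would repair Example 1. In general, however, the rounding errors of different classes interact, and their combined effect is hard to estimate.

**Theorem 2.** *There is a constant $c>0$ such that computing $W$ within additive error $cK\chi$ is NP-hard for hierarchical class-priority systems with known populations, uncertainty sets (1), and rates encoded in binary. This holds even if all conservatism parameters are zero.*

Thus the additive error of BTV's heuristic has the best possible order.

## 4. General Eligibility

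We now allow arbitrary sets $\mathbb Q(j)$, but confine the uncertainty to one stream.

**Definition 1.** A *single-source system with conservatism $\gamma\in[0,1]$* is a class-priority system in which $n_K=1$, the arrivals of class 1 range over the set

$$a_1^r\ge\frac{r-\gamma\sqrt r}{\lambda},\qquad r\ge1, \tag{3}$$

and all other streams are known. We call the customer in class $K$ *tagged*.

Set (3) is the arrival set in (1) with $\lambda_1=\lambda$, $\beta_1=2$, and $\Gamma_1^{\mathbb A}=\gamma/\lambda$. The range $\gamma\le1$ is the one BTV assume (their endnote 18).

### 4.1. Uncomputability

A *counter machine* is a deterministic finite program that acts on nonnegative integer counters, initially zero. Each step increments a counter, decrements one, or finds that one is zero. Let $H\in\{1,2,\dots\}\cup\{\infty\}$ be the number of steps until it halts. Whether $H<\infty$ is undecidable, even with two counters (Minsky 1967).

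**Theorem 3.** *Fix a rational $\gamma_0\in(0,1]$ and let $L:=\lceil128/\gamma_0^2\rceil$. From any counter machine one can construct in polynomial time a single-source system such that, for every $\gamma\in[\gamma_0,1]$,*

$$H^2\le W\le 25L^2H^2 .$$

*Every server in this system has period one and is eligible for at most two classes.*

**Corollary 1.** *Consider single-source systems with any fixed rational $\gamma\in(0,1]$.*

*(i) It is undecidable whether $W<\infty$.*

*(ii) No computable function of the input bounds $W$ on all instances with $W<\infty$.*

*(iii) No algorithm maps every such system to a rational mixed-integer linear program whose optimal value is finite exactly when $W$ is.*

Part (ii) shows which step of BTV's method breaks down. Their MIP has variables for every completion up to a precomputed horizon, and here no such horizon can be computed. Part (iii) excludes other linear formulations as well, including approximate ones with a finite additive or multiplicative error.

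In a hierarchical system, the horizon exists because class $K$ has a server of its own. Adding such a server here does not restore tractability.

**Corollary 2.** *Fix rationals $\gamma\in(0,1]$ and $\epsilon\in(0,1)$. Consider single-source systems in which a server dedicated to class $K$ first completes at a time $T$ given in binary. It is PSPACE-hard to distinguish $W=T$ from $W\le T^\epsilon$.*

These results have two restrictions. First, a known stream is a polyhedral uncertainty set, but it is not of the one-sided form (1). We make no claim about general systems in which every stream ranges over (1). Second, the constructed systems are critically loaded: $\lambda$ equals the minimum number of class-1 customers needed per period to keep the tagged customer waiting.

### 4.2. The Construction

We view the arrivals of class 1 as chosen by an adversary who wants to delay the tagged customer. The construction has three stages.

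**4.2.1. Queues as Programs.** A *program* is a finite list of instructions of the following types.

- $\mathrm{move}(k,k')$, for $1\le k<k'<K$: if class $k$ is nonempty, decrease it by one and increase class $k'$ by one.
- $\mathrm{drop}(k)$, for $1<k<K$: if class $k$ is nonempty, decrease it by one.
- $\mathrm{need}(k)$, for $1<k<K$: decrease class $k$ by one, and *fail* if it was empty.

The list is executed repeatedly, in rounds $t=1,2,\dots$. A round *succeeds* if no instruction in it fails. A *purchase* is an execution of $\mathrm{move}(1,\cdot)$ that finds class 1 nonempty. Let $U(t)$ be the number of purchases in the first $t$ rounds.

**Lemma 1.** *Given a program with $n_1=0$ and an integer $\lambda\ge1$, there is a single-source system that executes round $t$ during $[t,t+1/\lambda)$ and serves the tagged customer exactly at the first failure. It can be built in time polynomial in $\lambda$ and the size of the program. Its servers have period one and are eligible for at most two classes. Moreover:*

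*(i) Every admissible arrival stream gives $U(t)\le\lambda t+\sqrt{\lambda t}+3$. If $\gamma=0$, it gives $U(t)\le\lambda t$.*

*(ii) Every pattern of purchases with $U(t)\le\lambda t+\gamma\sqrt{\lambda t}$ for all $t$ can be realized, over any finite number of rounds, by an admissible stream.*

No customer actually changes class. A move is carried out by a server that would remove a new arrival from class $k'$, unless a customer of class $k$ occupies it instead.

**4.2.2. Programs as Automata.** A *counter automaton* has a finite state set $\mathbb V$, a start state $p_0$, counters $x\in\mathbb Z_+^d$, and a finite transition set $\mathbb E$. A transition $e$ has a source $p_e$, a target $p'_e$, a set $Z_e$ of tested counters, and an increment $\delta_e\in\{-1,0,1,2\}^d$. It is *enabled* at $(p,x)$ if

$$p=p_e,\qquad x_a=0\ \text{ for } a\in Z_e,\qquad x+\delta_e\ge0.$$

It then leads to $(p'_e,x+\delta_e)$. The *mass* of $x$ is $|x|:=\sum_a x_a$.

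We associate a program with the automaton. It has a class $B_e$ for each transition, $S_p$ for each state, and $X_a$ for each counter, together with one more class $G$. The classes $B_e$ have priority over the other new classes. Initially $S_{p_0}$ holds one customer and the other new classes are empty. With $R:=|\mathbb V|+4d+1$, one round is as follows.

1. For each $e$, execute $\mathrm{move}(1,B_e)$ $R$ times.
2. For each $p$, execute $\mathrm{move}(B_e,S_p)$ for all $e$ with $p_e\ne p$. Then execute $\mathrm{need}(S_p)$ and clear $S_p$.
3. For each $e$, execute $\mathrm{move}(B_e,S_{p'_e})$.
4. For each $a$, execute $\mathrm{move}(B_e,X_a)$ for all $e$ with $a\notin Z_e$. Then execute $\mathrm{drop}(X_a)$.
5. For each $a$, execute $\mathrm{move}(B_e,X_a)$ $1+\delta_e(a)$ times for every $e$. Then execute $\mathrm{need}(X_a)$.
6. For each $e$, repeat $\mathrm{drop}(B_e)$ until exactly $R-1$ instructions of the round have had $B_e$ as first argument, and then execute $\mathrm{move}(B_e,G)$. After all $e$, execute $\mathrm{need}(G)$ and clear $G$.
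7. Execute $\mathrm{move}(1,S_{p_0})$ and $\mathrm{move}(1,X_1)$.

To *clear* a class is to drop it $2|\mathbb E|+1$ times.

The *excess* $\xi$ of a round is its number of purchases minus $R$. Let $x$ and $x'$ be the contents of the classes $X_a$ before and after the round.

**Lemma 2.** *(i) In a successful round, some $B_e$ receives $R$ customers. Hence $\xi\ge0$. Moreover, $|x'|\le|x|+\sum_a\delta_e(a)+\xi$.*

*(ii) If also $\xi=0$, then $S_{p_e}$ was nonempty before the round, $S_{p'_e}$ is the only nonempty state class after it, and*

$$x'_a=x_a+\delta_e(a)-\mathcal I(a\in Z_e,\ x_a>0).$$

*(iii) If $S_p$ is nonempty and $e$ is enabled at $(p,x)$, then making only the $R$ purchases for $B_e$ gives a successful round that performs $e$. Two further purchases, in Step 7, make $S_{p_0}$ nonempty and add one to counter 1.*

We call a successful round *faithful* if $\xi=0$ and all the indicators in (ii) vanish. Consecutive faithful rounds form a run of the automaton. The adversary can depart from a run, but only by paying excess or losing mass.

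**4.2.3. Restarting the Machine.** We regard the given machine as a counter automaton with counters $y_1,\dots,y_h$ and start state $q_0$. It has no transition out of its halting state, and exactly one enabled transition at every other configuration.

Define a new automaton $\mathcal C$ with counters $u,v,y_1,\dots,y_h$, where $u$ is counter 1. Its states are $r_1,\dots,r_{L+1}$ and the pairs $(\ell,q)$, where $1\le\ell\le L$ and $q$ is a machine state. It starts at $r_1$. For each $\ell\le L$ it has the following transitions.

- *Reset.* Loops at $r_\ell$ transfer one unit to $u$ from any other counter. A transition from $r_\ell$ to $(\ell,q_0)$ tests all counters except $u$.
- *Simulate.* Each machine transition $q\to q'$ is copied as $(\ell,q)\to(\ell,q')$. If it changes $\sum_i y_i$ by $\eta$, the copy also changes $u$ by $-1$ and $v$ by $1-\eta$.
- *Restart.* For each nonhalting $q$, a transition from $(\ell,q)$ to $r_{\ell+1}$ tests $u$.

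Every transition conserves mass. With mass $b$, the automaton tries to run the first $b$ steps of the machine, $L$ times in a row.

**Lemma 3.** *(i) If $b<H$, then from every configuration of $\mathcal C$ with state $r_1$ and mass $b$ there is a run to $r_{L+1}$ of length at least $L(b+2)$.*

*(ii) If $H<\infty$, then every run of $\mathcal C$ with mass $b$, from any configuration, has length at most $2b+2LH+2$.*

Lemma 3 explains why the central limit scale matters. If the machine never halts, the adversary can complete a run, pay two extra customers, and start again with one more unit of mass. Lasting $t$ rounds then takes excess of order $\sqrt{t/L}$.

If the machine halts, a faithful stretch with large mass $b$ lasts only about $2b$ rounds. Both $b$ and the number of stretches are limited by the excess paid. Lasting $t$ rounds then takes excess of at least about $\sqrt t/2$, whatever $L$ is. We run several copies of the program so that the allowance in (3), per copy, lies between these two amounts.

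### 4.3. Removing the Central Limit Term

**Theorem 4.** *For single-source systems with $\gamma=0$, there is an algorithm that computes $W\in[0,\infty]$. However, no primitive recursive function of the input length bounds $W$ on all such systems with $W<\infty$.*

The first assertion applies the termination test for well-structured systems (Finkel and Schnoebelen 2001). The second combines Lemmas 1 and 2 with the weak computation of Ackermann's function, as in Mayr and Meyer (1981).

## 5. Conclusions

For hierarchical class-priority systems with known populations, arrivals change the worst-case error of BTV's heuristic to $2(K-1)\chi$. No polynomial-time method improves on this order unless $\mathrm P=\mathrm{NP}$. Under general eligibility, one central limit stream among otherwise known schedules makes the robust wait time uncomputable.

A general methodology for open systems must therefore restrict the eligibility structure, the uncertainty sets, the load, or the horizon. We do not know whether uncomputability persists for a single heavy-tailed stream, or when every stream obeys central limit constraints on all windows of consecutive events.

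## Appendix. Proofs

We first prove the theorems and corollaries, and then the lemmas of Section 4.2.

**Proof of Theorem 1.** *Step 1: An exact recursion.* Let $C_k(t)$ count the completions of server $k$ in $[0,t]$, and let $A_k(t)$ count the arrivals of class $k$ in $[0,t]$. Let $Y_k(t)$ count the completions of servers $1,\dots,k$ in $[0,t]$ that are not used by classes $1,\dots,k$, with $Y_0=0$.

The completions offered to class $k$ are counted by $Y_{k-1}+C_k$. The reflection formula for a single queue gives

$$
Y_k(t)=\max\Big\{0,\ \max_{s\le t}\big[Y_{k-1}(s)+C_k(s)-A_k(s)-n_k\big]\Big\}. \tag{A.1}
$$

Class $K$ empties at the first $t$ with $Y_{K-1}(t)+C_K(t)\ge n_K$. By (A.1), this time can only increase when the $C_k$ decrease or the $A_k$ increase. The worst case under (1) is therefore

$$C_k=\lfloor m_k\rfloor,\qquad A_k=\lfloor q_k\rfloor,$$

as in BTV's Lemma 2. We fix these values.

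*Step 2: $W\le\hat W$.* Let $t<W$. Taking $s=t$ repeatedly in (A.1) gives $Y_{K-1}(t)\ge F_j(t)-(K-j)$ for every $j$. Class $K$ is still nonempty, so

$$m_K(t)\le C_K(t)+1\le n_K-Y_{K-1}(t).$$

Hence every $t<W$ is feasible in (2).

*Step 3: $\hat W\le W+2(K-1)\chi$.* Let $\Phi_0=0$ and $\Phi_k=\max\{0,\Phi_{k-1}+m_k-q_k-n_k\}$. Then $\Phi_{K-1}=\max_jF_j$.

The function $m_k$ is convex, as the inverse of a concave increasing function. The function $q_k$ is concave, as the upper boundary of a convex set. By induction, $\Phi_k$ is convex, nonnegative, and zero at $t=0$. It is therefore nondecreasing.

Because $C_k-A_k\le m_k-q_k+1$, induction in (A.1) now gives $Y_k\le k+\Phi_k$. We apply this at $W$, and apply (2) at $\hat W$, to obtain

$$
\begin{aligned}
m_K(W)+\Phi_{K-1}(W)&\ge n_K-(K-1),\\
m_K(\hat W)+\Phi_{K-1}(\hat W)&\le n_K+(K-1).
\end{aligned}
$$

Since $\Phi_{K-1}(\hat W)\ge\Phi_{K-1}(W)$, we have $m_K(\hat W)-m_K(W)\le2(K-1)$. The inverse of $m_K$ is concave, vanishes at zero, and is at most $\chi$ at one. It thus grows by at most $\chi$ on each unit interval, which proves the bound.

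*Step 4: Example 1.* For $k<K$ and integer $t$, we have $C_k(t)-A_k(t)=\lceil t/b^2\rceil$. This difference does not increase between integers, so (A.1) gives $Y_k(t)=k\lceil\lfloor t\rfloor/b^2\rceil$. Thus $Y_{K-1}+C_K$ is at most $K-1+b$ before time $b^2+1$, and equals $n_K$ at that time.

For $w=b^2+z$, the constraints of (2) read

$$z/b+(K-j)z/b^2\le2(K-1).$$

The binding one is $j=1$, which gives the stated value of $\hat W$. □

**Proof of Theorem 2.** There is an $\varepsilon>0$ such that it is NP-hard to approximate the independence number $\iota$ of an $N$-vertex graph of maximum degree three within additive error $\varepsilon N$ (Berman and Karpinski 1999). Take such a graph, with vertices $1,\dots,N$ and edge set $E$.

*Step 1: A floor sum with maximum $\iota$.* Let $\omega_i=10^{i-1}$ and

$$
f(t)=\sum_{i=1}^N\big(\lfloor2\omega_it\rfloor-2\lfloor\omega_it\rfloor\big)
-\sum_{ij\in E}\big(\lfloor(\omega_i+\omega_j)t\rfloor-\lfloor\omega_it\rfloor-\lfloor\omega_jt\rfloor\big).
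$$

The term of vertex $i$ equals $\mathcal I(\{\omega_it\}\ge1/2)$. The term of edge $ij$ equals $\mathcal I(\{\omega_it\}+\{\omega_jt\}\ge1)$.

Let $V_t$ be the set of vertices whose term is one. Then $f(t)$ is at most $|V_t|$ minus the number of edges inside $V_t$. Deleting an endpoint of each such edge leaves an independent set, so $f(t)\le\iota$.

Conversely, let $I$ be a maximum independent set and take $t=\sum_{i\in I}5\cdot10^{-i}<1$. Then $\{\omega_it\}$ lies in $[0.5,0.6)$ for $i\in I$ and in $[0,0.1)$ otherwise. All edge terms vanish, so $f(t)=\iota$.

*Step 2: The system.* Listing terms with multiplicity, write

$$f(t)=\sum_{k=1}^p\lfloor u_kt\rfloor-\sum_{k=1}^{g}\lfloor v_kt\rfloor,$$

where $p=N+2|E|$, $g=2N+|E|$, and all $u_k,v_k$ are positive integers. Let $\Delta$ be the product of these integers. It has $O(N^2)$ bits. Set $K=p+g+2\le10N$, set all conservatism parameters to zero, and use the following data.

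| Index | Service rate | Arrival rate | Population |
|---|---|---|---|
| $k\le p$ | $u_k$ | $1/(N+2)$ | $0$ |
| $p+k$, for $1\le k\le g$ | $\Delta$ | $v_k$ | $0$ |
| $K-1$ | $\Delta$ | $(g+1)\Delta$ | $0$ |
| $K$ | $1$ | none | $N+1$ |

Then $\chi=1$ and $W\le N+1$, so we consider only $t\le N+1$.

The first $p$ classes have no arrivals in this period. Each function $\lfloor\Delta t\rfloor-\lfloor v_kt\rfloor$ is nondecreasing, because $v_k$ divides $\Delta$. Hence (A.1) gives $Y_{K-2}(t)=f(t)+g\lfloor\Delta t\rfloor$, and

$$
Y_{K-1}(t)=\max_{s\le t}\big[f(s)+(g+1)\lfloor\Delta s\rfloor-\lfloor(g+1)\Delta s\rfloor\big]=\max_{s\le t}f(s).
$$

For the last equality, the term added to $f$ is nonpositive and vanishes at multiples of $1/\Delta$, while $f(s)=f(\lfloor\Delta s\rfloor/\Delta)$.

Thus $Y_{K-1}(t)\le\iota\le N$ always, and $Y_{K-1}(t)=\iota$ for $t\ge1$. Since $C_K(t)=\lfloor t\rfloor$, we get $W=N+1-\iota$. The theorem follows with $c=\varepsilon/10$. □

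**Proof of Theorem 3.** Take the program of the automaton $\mathcal C$. Concatenate $J:=16R$ copies of it that share only classes $1$ and $K$. Apply Lemma 1 with $\lambda:=JR$, so that $\sqrt\lambda=J/4$. The construction takes polynomial time.

*Step 1: Lower bound.* The adversary treats all copies alike. For $b=0,1,\dots$, as long as $b<H$, he performs the run of Lemma 3(i) with mass $b$. In the last round of that run he also makes the two purchases of Step 7. By Lemma 2(iii), all these rounds succeed, and the next run can start from $r_1$ with mass $b+1$.

The $i$th payment is made in a round

$$t\ge L\sum_{b=0}^{i-1}(b+2)\ge \frac{Li^2}2\ge\frac{64i^2}{\gamma^2}.$$

At that point the total excess is $2iJ\le\gamma J\sqrt t/4=\gamma\sqrt{\lambda t}$. It stays constant until the next payment. By Lemma 1(ii), the strategy is admissible.

If $H=\infty$, arbitrarily many rounds succeed and $W=\infty$. Otherwise at least $LH^2/2\ge H^2$ rounds succeed, so $W\ge H^2$.

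*Step 2: Upper bound.* Let $H<\infty$ and $\kappa:=2LH+2$. Suppose that the first $T$ rounds succeed under some admissible stream. Fix one copy, and let $\Xi$ be its total excess in these rounds.

The mass of this copy starts at zero. By Lemma 2(i), each round raises it by at most that round's excess. So the mass never exceeds $\Xi$, and its decreases add up to at most $\Xi$.

At most $\Xi$ rounds have positive excess. Every other unfaithful round lowers the mass, by Lemma 2(ii). Hence at most $2\Xi$ rounds are unfaithful. The faithful rounds form at most $2\Xi+1$ runs of $\mathcal C$, each with mass at most $\Xi$. Lemma 3(ii) gives

$$T\le2\Xi+(2\Xi+1)(2\Xi+\kappa)\le(2\Xi+\kappa+1)^2 .$$

Therefore $\Xi\ge(\sqrt T-\kappa-1)/2$ for every copy. Summing over copies and applying Lemma 1(i), we get

$$\frac J2\big(\sqrt T-\kappa-1\big)\le U(T)-\lambda T\le\frac J4\sqrt T+3 .$$

Since $J\ge16$, this yields $\sqrt T\le2\kappa+3=4LH+7$. A failure thus occurs by round $(4LH+7)^2+1$, and

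$$W\le(4LH+7)^2+2\le25L^2H^2. \qquad\square$$

**Proof of Corollary 1.** Take $\gamma_0=\gamma$ in Theorem 3. Then $W<\infty$ exactly when $H<\infty$, which proves (i). A computable bound on finite $W$ would bound finite $H$, and halting could then be decided by simulation. This proves (ii). Part (iii) follows from (i), because one can decide whether a rational mixed-integer linear program has a finite optimal value. □

**Proof of Corollary 2.** Fix a deterministic polynomial-space Turing machine for a PSPACE-complete language. Modify it to run forever instead of rejecting.

We use the standard simulation that stores the two halves of the tape as integers in two counters and uses a third for arithmetic (Minsky 1967, Fischer et al. 1968). For an input of length $n$, it yields in polynomial time a counter machine with $H\le2^{\pi(n)}$ if the input is accepted and $H=\infty$ otherwise. Here $\pi$ is a fixed polynomial.

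Apply Theorem 3 with $\gamma_0=\gamma$. Add a server dedicated to class $K$ that first completes at $T=(5L\,2^{\pi(n)})^{\lceil2/\epsilon\rceil}$. This replaces $W$ by $\min\{W,T\}$, which is at most $T^\epsilon$ for accepted inputs and equals $T$ otherwise. □

**Proof of Theorem 4.** *Step 1: Computability.* When $\gamma=0$, the adversary receives a permit at each time $r/\lambda$. He may turn it into an arrival at that time or later. Delaying an arrival to the next completion time changes no service decision, so we allow arrivals of class 1 only at completion times.

The known streams and the permit times have a common period $\tau$ after some time $t_0$, and both numbers are computable. Record the vector $z$ of queue lengths and unused permits just after each time $t_0+i\tau$. There are finitely many initial vectors, and each vector has finitely many successors. All of them are computable.

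The dynamics are monotone under identical arrival decisions. Indeed, suppose that $z\le z'$ and that a completion serves class $k$ in $z'$. No eligible class of higher priority is nonempty in $z$. So either class $k$ is served in $z$ too, or it is empty in $z$. The order is preserved in both cases, and also when the completion is lost in $z'$.

Explore all sequences of vectors along which the tagged customer is still waiting. Stop a branch when its last vector dominates an earlier one. By Dickson's lemma and König's lemma, the exploration is finite. If some branch stops by domination, monotonicity lets the adversary repeat the intervening decisions indefinitely, and $W=\infty$. Otherwise there are only finitely many histories up to the tagged customer's service, and $W$ is the latest of their service times.

*Step 2: Growth.* Define automata without zero tests by

$$
\begin{aligned}
P_0:&\quad \mathrm{loop}(x_0{-}1,\ w{+}2);\ \ \mathrm{loop}(w{-}1,\ x_0{+}1),\\
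P_k:&\quad x_{k-1}{+}1;\ \ \mathrm{loop}(x_k{-}1;\ P_{k-1});\ \ \mathrm{loop}(x_{k-1}{-}1,\ x_k{+}1).
\end{aligned}
$$

Each loop may be repeated any number of times, provided that counters stay nonnegative. Since $P_{k-1}$ does not touch $x_k$, induction shows that $P_k$ has no infinite run.

Let $\mathrm{Ack}_0(n)=2n$, and let $\mathrm{Ack}_k(n)$ be the $n$-fold iterate of $\mathrm{Ack}_{k-1}$ evaluated at $1$. Start $P_k$ with $x_k=n$ and its other counters zero, and repeat every loop as often as possible. By induction, it ends with $x_k=\mathrm{Ack}_k(n)$ and its other counters zero.

Prefix $P_k$ with $k$ increments of $x_k$. The longest run of the resulting automaton is finite, by König's lemma, and has length at least $\mathrm{Ack}_k(k)$.

Apply Lemma 1 to one copy of its program, with $\lambda=R$. Lemmas 1(i) and 2(i) force zero excess in every round before the first failure. There are no tests, so all these rounds are faithful. Conversely, every run can be realized, by Lemmas 1(ii) and 2(iii). The system has size polynomial in $k$ and satisfies $\mathrm{Ack}_k(k)\le W<\infty$. The function $k\mapsto\mathrm{Ack}_k(k)$ eventually exceeds every primitive recursive function, which completes the proof. □

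### Proofs of Auxiliary Results

**Proof of Lemma 1.** Let the program have $I$ instructions. Divide each interval $[t,t+1)$, $t\ge1$, into $\lambda I$ equal slots. Assign the instructions, in order, to the first $I$ slots. These cover $[t,t+1/\lambda)$. Each class $2,\dots,K-1$ receives one arrival at the start of every slot. Each server defined below completes once per round, at a fixed position.

One third of the way through each slot, a dedicated server removes a customer from each class $2,\dots,K-1$, cancelling the arrival. The only exception is class $k'$ in a slot assigned to $\mathrm{move}(k,k')$.

Two thirds of the way through an assigned slot, one more server completes. It is eligible for $\{k,k'\}$ in the case of a move, for $\{k\}$ in the case of a drop, and for $\{k,K\}$ in the case of a need.

In a move, this server takes a customer of class $k$ if there is one, and class $k'$ keeps its arrival. Otherwise it cancels that arrival. In a need, it serves the tagged customer exactly when class $k$ is empty. Thus every instruction has its stated effect.

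For (i), suppose that the $r$th customer of class 1 is purchased by round $t$. He arrived before time $t+1/\lambda$, so $r-\gamma\sqrt r<\lambda t+1$. If $\gamma=0$, then $r\le\lambda t$. For any $\gamma\le1$, the inequality implies $\sqrt r<1+\sqrt{\lambda t+1}$. Hence

$$r<\lambda t+1+\sqrt r\le\lambda t+\sqrt{\lambda t}+3.$$

For (ii), let each purchased customer arrive at the start of the slot in which he is used, and schedule all further arrivals sufficiently late. If the $r$th customer is used in round $t$, then $a_1^r\ge t$. Either $r\le\lambda t$, or

$$r-\gamma\sqrt r\le U(t)-\gamma\sqrt{\lambda t}\le\lambda t.$$

In both cases (3) holds. □

**Proof of Lemma 2.** Each $B_e$ receives at most $R$ customers in Step 1 and is then drawn on exactly $R$ times. It is therefore empty between rounds. When a class $S_p$ or $G$ is cleared, it holds at most $2|\mathbb E|+1$ customers, so clearing empties it.

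(i) The instruction $\mathrm{need}(G)$ succeeds only if the $R$th draw on some $B_e$ finds a customer. That class received $R$ customers, and all its moves took effect. The remaining $\xi$ purchases add at most $\xi$ customers to the counters in total.

Step 4 leaves $X_a$ with at most $x_a$ customers plus those supplied in that step by classes other than $B_e$. In Step 5, the moves from $B_e$ and the need instruction have net effect $\delta_e(a)$. Summing over $a$ proves the inequality.

(ii) If $\xi=0$, only $B_e$ receives customers, and Step 7 has no effect. Step 2 supplies every state class except $S_{p_e}$, so that class was already nonempty. After Step 3, only $S_{p'_e}$ is nonempty. Step 4 leaves untested counters unchanged and replaces each tested $x_a$ by $\max\{x_a-1,0\}$. Step 5 then adds $\delta_e(a)$.

(iii) With these purchases, Step 2 succeeds because $S_{p_e}$ is nonempty. Step 4 changes nothing, because the tested counters are zero. Step 5 succeeds because $x+\delta_e\ge0$. Step 6 succeeds because $B_e$ received $R$ customers. The claim about Step 7 is immediate. □

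**Proof of Lemma 3.** (i) At $r_\ell$, transfer all mass to $u$ and enter $(\ell,q_0)$. Simulate $b$ steps of the machine. Then $u=0$, and the machine has not halted because $b<H$. So the transition to $r_{\ell+1}$ is enabled. This takes at least $b+2$ transitions for each $\ell$.

(ii) A run makes at most $b+1$ transitions from a given state $r_\ell$, because every loop increases $u$. It makes at most $b+1$ transitions from the states $(\ell,\cdot)$, because every simulated step decreases $u$. If $b<H$, its length is therefore at most $2L(b+1)\le2LH$.

Now let $b\ge H$. Within $2(b+1)$ transitions, the run either ends or passes from some $r_\ell$ to $(\ell,q_0)$. In the latter case $u=b$ and all other counters are zero. The counter $u$ is positive before each of the next $H$ steps, so no restart is enabled. The run must follow the machine to its halting state, where it ends. Its length is at most $2b+2+H$. □
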